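\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbG}{\mathbb G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\de}{\mathrm e}
\newcommand{\ind}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Optimal investment with distribution-dependent prices]
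{Existence, Uniqueness and Long-run Behaviour for a Mean-field Game
of Optimal Investment with Distribution-dependent Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a mean-field game of irreversible investment in which capacities are
controlled geometric Brownian motions with depreciation $\delta$ and volatility
$\sigma$. Revenues are linear in own capacity, and investment costs are
superlinear and locally strongly convex. The price is a continuous function of
the whole distribution of capacities, subject to aggregate demand shocks that
satisfy an integrability condition. We assume that, for some $\theta\ge1$, it is
non-increasing for the increasing concave order of the $\theta$-th power of
capacity. We prove that every initial law with finite $\theta$-th moment gives
exactly one equilibrium of finite value, on finite and infinite horizons. For an
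isoelastic function of average capacity, this removes the restriction on the
exponent in the theorem of Calvia, Federico, Ferrari and Gozzi. If
$(\theta-1)\sigma^2<\delta$, the equilibrium forgets its initial law
exponentially fast. Here $\delta$ cannot be replaced by $2\delta$: we give
examples whose unique equilibrium oscillates forever, for almost all initial
moments.
\end{abstract}

\maketitle

\noindent\textbf{Keywords:} mean-field games; optimal investment; stochastic
orders; common noise; long-run behaviour.

\smallskip
\noindent\textbf{AMS 2020:} 49N80; 60E15; 91A16; 91B38; 91B70.

\section{Introduction}

In this paper, we solve a mean-field game of investment in production capacity
in which the market price depends on how capacity is distributed among firms.
The capacity of a representative firm depreciates at rate $\delta$, is hit by
proportional shocks of volatility $\sigma$, and grows through costly,
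irreversible investment. The firm sells its output at the market price and
discounts profits at rate $\rho$. In equilibrium, the distribution that sets the
price is the law of the optimally controlled capacity, conditional on the
history of demand. The model belongs to the theory of mean-field games founded by
Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines \cite{HMC}.

Our starting point is the work of Calvia, Federico, Ferrari and Gozzi
\cite{CFFG}. There, costs are quadratic, demand is deterministic, and the price
is $q^{-\beta}$, where $q$ is average capacity. The authors prove existence and
uniqueness of the equilibrium on a finite horizon. On an infinite horizon they
obtain existence, uniqueness and monotone convergence to a steady state, under
the condition $\beta<1+\rho/\delta$ \cite[Section 4.2]{CFFG}. They also indicate,
without proof, that some of their results should hold for more general
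interactions.

We keep revenues linear in own capacity and enlarge the model in three ways. The
cost is any superlinear, locally strongly convex function. Demand is random, in
an arbitrary filtration independent of the firm's own shocks, subject to an
integrability condition. Finally, the price is any continuous functional of the
distribution that is non-increasing for the increasing concave order of
$X^\theta$, where $X$ is capacity and $\theta\ge1$ is arbitrary. For instance, it
may be any continuous non-increasing function of finitely many moments of
positive order. We impose no Lipschitz condition on the price and no bound on its
growth as capacities vanish.

Theorem \ref{th:main} shows that this game has exactly one equilibrium of finite
value, for every horizon $T\le+\infty$ and every initial law with finite
$\theta$-th moment. Theorem \ref{th:forget} shows that two equilibria with
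different initial laws are within $O((1+t)\de^{-\gamma t})$ of each other in
Wasserstein distance, where $\gamma=\delta-(\theta-1)\sigma^2$. If $\gamma>0$,
demand is constant and investment is profitable, we deduce global convergence to
a stationary equilibrium, whatever the discount rate. In the model of \cite{CFFG}
one has $\theta=1$, and we recover existence, uniqueness and monotone convergence
for all $\beta>0$, with an exponential rate. Convergence does not extend to all
admissible prices. In Theorem \ref{th:osc} the price is $\|X\|_{L^n}^{-\beta}$,
with $\beta>1$, $n$ large and $\sigma^2=2\delta/n$. A stationary equilibrium
exists, but for almost all initial moments the unique equilibrium oscillates
forever.

It is worth explaining why the usual methods do not apply. For a revenue linear
in own capacity, Lasry--Lions monotonicity \cite{LL} and displacement
monotonicity \cite{Ahuja} both force the price to be a function of the mean
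(Remark \ref{rem:LL}). The second-order ordinary differential equation used in
\cite{CFFG} is also unavailable. Our argument has three steps. First, a change of
measure shows that postponing investment, while keeping
$\int\de^{\gamma s}u_s\dd s$ fixed, raises the law of capacity in the order
above. Next, we deduce that the weighted cumulative investment of one equilibrium
can never overtake that of another with the same initial law. This maximum
principle gives uniqueness, and a variant gives the long-run estimate. Finally,
the same principle makes a sequence of regularized games monotone, and an energy
estimate lets us pass to the limit.

We now review the closest literature. Competitive investment under random demand
goes back to Lucas and Prescott \cite{LP}, who obtain the equilibrium by
maximizing consumer surplus; see Magill \cite{Magill} for continuous time. That
method needs the price to be the marginal surplus of aggregate output.

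Campi and Wu \cite{CW} prove existence and uniqueness on a finite horizon, with
additive idiosyncratic and common noise in capacities and a bounded Lipschitz
price depending on the mean. Kardaras, Pavlis and Zervos \cite{KPZ} construct an
explicit equilibrium for heterogeneous producers using singular controls, under
geometric Brownian demand. These models are not special cases of ours. In
particular, our aggregate shocks affect demand only.

Light and Weintraub \cite{LW} use stochastic orders to prove uniqueness of
\emph{stationary} equilibria in discrete time. Graber and M\'esz\'aros \cite{GM}
introduce further monotonicity conditions for uniqueness. Dianetti
\cite{Dianetti} constructs equilibria with common noise by order methods under
strategic complementarity. That is the sign opposite to ours, and uniqueness may
then fail. Oscillating solutions of non-monotone mean-field games were found, in
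a different setting, by Cirant \cite{Cirant}.

Several of our tools are borrowed. Comparing two conditional expectations up to
their first crossing is a standard device, used for example by Bank and El Karoui
\cite{BEK}. Sign arguments give finite-horizon uniqueness in \cite{CFFG}, and
bounds for forward-backward equations in \cite{MWZZ,HRT}. The continuation method
of Section \ref{sec:bounded} is due to Hu and Peng \cite{HP}. We use the
centre-stable manifold theorem as in \cite{LSJR}. To our knowledge, the ordering
of investment plans in Lemma \ref{lem:order} and the comparison principle in
Theorem \ref{th:comp} are new.

Section \ref{sec:model} presents the model, and Section \ref{sec:opt} solves the
firm's problem. Existence and uniqueness are proved in Section \ref{sec:eq}.
Section \ref{sec:long} treats the long run, and Section \ref{sec:det} the case
$\sigma=0$.

\subsection{Notation}
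We fix $\rho,\delta>0$, $\sigma\ge0$, $\theta\ge1$ and $T\in(0,+\infty]$, and set
\[
\kappa:=\rho+\delta,\qquad \lambda:=\delta+\sigma^2,\qquad
\gamma:=\delta-(\theta-1)\sigma^2 .
\]
No sign is assumed for $\gamma$.
\begin{itemize}
\item $\cM$ is the set of probability measures $\mu$ on $(0,\infty)$ with
$|\mu|_\theta:=(\int x^\theta\mu(\mathrm dx))^{1/\theta}<\infty$. It carries the
Wasserstein distance $\cW_\theta$.
\item For $a\ge0$, $\mu\oplus a$ is the image of $\mu$ under $x\mapsto x+a$.
\item We write $\mu\preceq\mu'$ if
$\int g(x^\theta)\mu(\mathrm dx)\le\int g(x^\theta)\mu'(\mathrm dx)$ for all
non-decreasing concave $g\colon[0,\infty)\to\R$. This is the increasing concave
order \cite{SS} of the $\theta$-th powers, and it is implied by first-order
stochastic dominance. It is preserved by $\oplus\,a$, because
$y\mapsto(y^{1/\theta}+a)^\theta$ is increasing and concave.
\item For a process $a$, we put $\av{a}:=\E\int_0^\infty\de^{-\rho s}a_s\dd s$.
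\end{itemize}

\section{The stochastic model}\label{sec:model}

We work on a complete probability space with filtrations
$\bbG=(\cG_s)\subseteq\bbF=(\cF_s)$ satisfying the usual conditions. It carries
an $\bbF$-Brownian motion $B$ and an $\cF_0$-measurable random variable $\xi$.
The filtration $\bbG$ describes aggregate shocks.

\begin{assumption}\label{hp:xi}
The law $\nu$ of $\xi$ belongs to $\cM$, and $\xi$ is independent of
$\cG_\infty$. For $r\le s$, the increment $B_s-B_r$ is independent of
$\cF_r\vee\cG_\infty$. Moreover, $\E[\zeta\mid\cF_s]=\E[\zeta\mid\cG_s]$ for all
$s$ and all bounded $\cG_\infty$-measurable $\zeta$.
\end{assumption}

The conditions on the filtrations hold if $\bbG$ is trivial. They also hold if
$\xi$, $B$ and $\bbG$ are independent and generate $\bbF$. Given an investment
rate $u\ge0$, capacity solves
$\mathrm dX_s=(u_s-\delta X_s)\dd s+\sigma X_s\dd B_s$ with $X_0=\xi$. That is,
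\begin{equation}\label{eq:X}
X^u_s=Y_s\xi+\int_0^s\frac{Y_s}{Y_r}u_r\dd r,\qquad
Y_s:=\de^{\sigma B_s-(\delta+\sigma^2/2)s}.
\end{equation}

For a deterministic, locally integrable $v\ge0$, let $\mu_s^{\nu,v}\in\cM$ be the
law of $X_s^v$. Since $\sup_{r\le s}Y_s/Y_r$ has all moments, this law is
continuous in $s$ and in $v\in L^1(0,s)$. For a $\bbG$-progressive $u\ge0$ with
locally integrable paths, we define $\mu_s^{\nu,u}$ path by path. This is a
continuous $\bbG$-adapted process in $\cM$. As $(\xi,B)$ is independent of
$\cG_\infty$, it is the conditional law of $X_s^u$ given $\cG_s$.

\begin{assumption}\label{hp:c}
The cost $c\colon[0,\infty)\to[0,\infty)$ is continuous and strongly convex on
bounded intervals, with $c(0)=0$ and $c(u)/u\to\infty$ as $u\to\infty$.
\end{assumption}

For $z\ge0$ let $H(z):=\max_{u\ge0}\{zu-c(u)\}$, and let $h(z)$ be the unique
maximizer. The function $h$ is non-decreasing, locally Lipschitz and unbounded,
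and $h(z)>0$ exactly when $z>c'(0+)$. We will use repeatedly that
\begin{equation}\label{eq:young}
zu\le H(z)+c(u),\qquad zh(z)=H(z)+c(h(z)).
\end{equation}

\begin{assumption}\label{hp:P}
The price rule $P\colon\Omega\times[0,\infty)\times\cM\to[0,\infty)$ vanishes for
$s>T$ and satisfies the following conditions.
\begin{enumerate}[label=(\roman*)]
\item $P(\mu)$ is $\bbG$-progressive for each $\mu$, and $P_s(\omega,\cdot)$ is
continuous for each $(\omega,s)$.
\item If $\mu\preceq\mu'$, then $P_s(\mu)\ge P_s(\mu')$.
\item $\av{H(kP(\mu))}<\infty$ for each fixed $\mu\in\cM$ and $k>0$.
\end{enumerate}
\end{assumption}

By \eqref{eq:young}, condition (iii) implies $\av{P(\mu)}<\infty$. It is
automatic if $P$ is deterministic and constant in time on $[0,T]$. Assumptions
\ref{hp:xi}--\ref{hp:P} are in force from now on.

The set $\cU_T$ of admissible controls consists of the $\bbF$-progressive
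$u\ge0$ that vanish after $T$ and satisfy $\av{c(u)}<\infty$. Given a
$\bbG$-progressive price process $p\ge0$ vanishing after $T$, the firm maximizes
\[
J_p(u):=\E\int_0^T\de^{-\rho s}\{p_sX_s^u-c(u_s)\}\dd s\in(-\infty,+\infty].
\]

\begin{definition}\label{def:eq}
An \emph{equilibrium} consists of a control $\widehat u\in\cU_T$ and a
$\bbG$-progressive $\cM$-valued process $\widehat\mu$ such that, with
$p_s:=P_s(\widehat\mu_s)$:
\begin{enumerate}[label=(\roman*)]
\item $J_p(u)\le J_p(\widehat u)<+\infty$ for all $u\in\cU_T$;
\item for each finite $s\le T$, $\widehat\mu_s$ is the conditional law of
$X_s^{\widehat u}$ given $\cG_s$.
\end{enumerate}
\end{definition}

We identify controls that agree $\bbP\otimes\mathrm{Leb}$-a.e., and flows of
measures that are modifications of each other.

\begin{remark}
Finiteness of the value holds in the classes where \cite{CFFG} proves uniqueness,
and it cannot be omitted. Take the model of \cite{CFFG} with $T=+\infty$ and
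$\beta\ge1+\rho/\delta$. If nobody invests, then $p_s$ is proportional to
$\de^{\beta\delta s}$. Every control then has value $+\infty$, so not investing
is formally optimal.
\end{remark}

\subsection{The economic foundation}
Suppose that $N$ firms face the price $D_sF(N^{-1}\sum_jf(X^j_s))$, where $D$ is
the level of demand. Letting $N\to\infty$ formally, and allowing several indices,
we are led to
\begin{equation}\label{eq:example}
P_s(\mu)=D_s\,F\Bigl(\int f_1\dd\mu,\dots,\int f_m\dd\mu\Bigr),\qquad s\le T.
\end{equation}
Let $D\ge0$ be $\bbG$-progressive, and let $F\colon(0,\infty)^m\to[0,\infty)$ be
continuous and non-increasing in each variable. Let the $f_j$ be positive,
non-decreasing, concave functions of $x^\theta$. For smooth $f_j$ this means
$f_j>0$, $f_j'\ge0$ and $xf_j''\le(\theta-1)f_j'$, which covers all powers
$x^\alpha$ with $0<\alpha\le\theta$. Then Assumption \ref{hp:P}(i)--(ii) holds.
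For quadratic costs, (iii) holds as soon as
$\E\int_0^T\de^{-\rho s}D_s^2\dd s<\infty$. The model of \cite{CFFG} is the case
\[
\bbG\text{ trivial},\quad D\equiv1,\quad m=\theta=1,\quad f_1(x)=x,\quad
F(q)=q^{-\beta},\quad c(u)=u^2/2 .
\]

\begin{remark}\label{rem:LL}
For the revenue $xP_s(\mu)$, both Lasry--Lions and displacement monotonicity
reduce to
\[
\bigl(P_s(\mu)-P_s(\mu')\bigr)\bigl(|\mu|_1-|\mu'|_1\bigr)\le0 .
\]
Suppose $|\mu|_1=|\mu'|_1$. Dilating $\mu$ by $1\pm\varepsilon$ and letting
$\varepsilon\to0$ gives $P_s(\mu)=P_s(\mu')$. Thus both conditions fail unless
the price depends on the mean alone.
\end{remark}

\subsection{Ordering the distributions of capacity}
The next lemma compares two investment plans that may cross arbitrarily often.

\begin{lemma}\label{lem:order}
Let $\nu,\nu'\in\cM$ and $r\ge0$. Let $v,w\ge0$ be deterministic and locally
integrable, and set $\Gamma_t:=\int_0^t\de^{\gamma s}(w_s-v_s)\dd s$.
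\begin{enumerate}[label=(\roman*)]
\item If $a\ge0$ and $\Gamma_r+a\de^{\gamma r}\ge\max_{[0,r]}\Gamma$, then
$\mu_r^{\nu,v}\preceq\mu_r^{\nu,w}\oplus a$.
\item If $\Gamma_r=\max_{[0,r]}\Gamma$ and $\Gamma_r\ge|\nu|_\theta$, then
$\mu_r^{\nu,v}\preceq\mu_r^{\nu',w}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\eta>0$ be in $L^\theta$ and independent of $B$. Let
$\alpha^0,\alpha^1$ be finite non-negative measures on $[0,r]$ with
\begin{equation}\label{eq:tails}
\int_{[t,r]}\de^{\gamma s}(\alpha^1-\alpha^0)(\mathrm ds)\ge0
\qquad\text{for all }t\in[0,r].
\end{equation}
For $\ell\in[0,1]$ put $\alpha^\ell:=(1-\ell)\alpha^0+\ell\alpha^1$ and
$X^\ell:=Y_r\eta+\int(Y_r/Y_s)\,\alpha^\ell(\mathrm ds)$. We claim that
$\mathrm{Law}(X^0)\preceq\mathrm{Law}(X^1)$.

It suffices to test with $g\in C^1([0,\infty))$. Indeed, a general $g$ is the
decreasing limit on $(0,\infty)$ of
$\varepsilon^{-1}\int_\varepsilon^{2\varepsilon}g(\cdot+y)\dd y$. The function
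$f(x):=g(x^\theta)$ then satisfies $0\le f'(x)\le\theta g'(0)x^{\theta-1}$ and
\begin{equation}\label{eq:fprime}
f'(x)\le(x/x')^{\theta-1}f'(x'),\qquad x\ge x'>0 .
\end{equation}
By dominated convergence,
\[
\frac{\mathrm d}{\mathrm d\ell}\E f(X^\ell)
=\int K(s)\,(\alpha^1-\alpha^0)(\mathrm ds),\qquad
K(s):=\E\Bigl[f'(X^\ell)\frac{Y_r}{Y_s}\Bigr].
\]
The density $\de^{\delta(r-s)}Y_r/Y_s$ gives $B$ the drift $\sigma$ on $[s,r]$.
Hence, by Girsanov's theorem, $K(s)=\de^{-\delta(r-s)}\E f'(\Xi_s)$, where
\[
\Xi_s:=\de^{\sigma^2(r-s)}Y_r\eta
+\int\de^{\sigma^2(r-\max\{s,t\})}\frac{Y_r}{Y_t}\,\alpha^\ell(\mathrm dt).
\]
For $s<s'$ we have $\Xi_{s'}\le\Xi_s\le\de^{\sigma^2(s'-s)}\Xi_{s'}$. So
\eqref{eq:fprime} yields
\[
K(s)\le\de^{-\delta(s'-s)}\de^{(\theta-1)\sigma^2(s'-s)}K(s')
=\de^{-\gamma(s'-s)}K(s').
\]
Thus $k(s):=\de^{-\gamma s}K(s)$ is non-negative and non-decreasing. Each set
$\{k>y\}$ has the form $[t,r]$ or $(t,r]$, and \eqref{eq:tails} extends to
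$(t,r]$ by a limit. Therefore
\[
\frac{\mathrm d}{\mathrm d\ell}\E f(X^\ell)
=\int_0^\infty\int_{\{k>y\}}\de^{\gamma s}(\alpha^1-\alpha^0)(\mathrm ds)\dd y
\ge0,
\]
which proves the claim.

\emph{Step 2.} For (i), take $\eta\sim\nu$ and $\alpha^0=v\dd s$. Let $\alpha^1$
be $w\dd s$ plus an atom of mass $a$ at $r$. Then \eqref{eq:tails} is the
hypothesis.

For (ii), let $I:=\int_0^r(Y_r/Y_s)v_s\dd s$ and $\xi\sim\nu$. Minkowski's
inequality gives $\E[(Y_r\xi+I)^\theta\mid B]\le(Y_r|\nu|_\theta+I)^\theta$. By
Jensen's inequality, for $\eta\sim\nu'$ independent of $B$,
\[
\mu_r^{\nu,v}\preceq\mathrm{Law}(Y_r|\nu|_\theta+I)
\preceq\mathrm{Law}(Y_r\eta+Y_r|\nu|_\theta+I).
\]
Now apply Step 1 with $\alpha^1=w\dd s$, and with $\alpha^0$ equal to $v\dd s$
plus an atom of mass $|\nu|_\theta$ at $0$.
\end{proof}

We also need two lower bounds. Let $\underline\nu_S$ be the law of
$\xi\min_{[0,S]}Y$, and let $\nu_*$ be the uniform law on $(0,1/\lambda)$.

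\begin{lemma}\label{lem:lower}
Let $v\ge0$ be deterministic and locally integrable. Then
$\underline\nu_S\preceq\mu_r^{\nu,v}$ for $r\le S$. If
$\lambda\int_0^r\de^{-\lambda(r-s)}v_s\dd s\ge1$, then
$\nu_*\preceq\mu_r^{\nu,v}$.
\end{lemma}

\begin{proof}
The first statement follows from \eqref{eq:X}. For the second, let
$b:=\int_0^r\de^{-\lambda(r-s)}v_s\dd s$. By the Cauchy--Schwarz inequality,
\[
b^2\le X_r^v\int_0^r\frac{Y_s}{Y_r}\de^{-2\lambda(r-s)}v_s\dd s .
\]
Since $\E[Y_s/Y_r]=\de^{\lambda(r-s)}$, we get $\E[1/X_r^v]\le1/b\le\lambda$.
Hence $\bbP(X_r^v\le x)\le\lambda x$, which is first-order dominance over
$\nu_*$.
\end{proof}

\section{The optimization problem}\label{sec:opt}

Let $p\ge0$ be $\bbG$-progressive with
$\E\int_0^\infty\de^{-\kappa s}p_s\dd s<\infty$. We denote by $\cK p$ the
c\`adl\`ag version of
\[
(\cK p)_s:=\E\Bigl[\int_s^\infty\de^{-\kappa(r-s)}p_r\dd r\Bigm|\cG_s\Bigr].
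\]
This is the value of one additional unit of capacity.

\begin{proposition}\label{pr:opt}
Let $p\ge0$ be $\bbG$-progressive and vanish after $T$. If
$\E\int_0^\infty\de^{-\kappa s}p_s\dd s=\infty$, then $J_p\equiv+\infty$.
Otherwise, let $z:=\cK p$. An optimal control of finite value exists if and only
if $\av{zh(z)}<\infty$, and it then equals $h(z)$ a.e.
\end{proposition}

\begin{proof}
By Assumption \ref{hp:xi}, we have $\E[p_sY_s\xi]=\de^{-\delta s}\E[\xi]\E[p_s]$
and $\E[p_su_rY_s/Y_r]=\de^{-\delta(s-r)}\E[p_su_r]$ for $r\le s$. The first
identity gives the first statement. In the remaining case, Tonelli's theorem and
conditioning on $\cF_r$ give
\[
J_p(u)=\E[\xi]\E[z_0]+\av{zu-c(u)} .
\]
If $\av{zh(z)}<\infty$, then $h(z)\in\cU_T$ by \eqref{eq:young}, and $h(z)$
maximizes the integrand pointwise. Conversely, let $\widehat u$ be optimal with
finite value. Replacing it by $h(z)$ on $\{z\le k\}$ gives an admissible control.
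This control is strictly better unless $\widehat u=h(z)$ a.e.\ on that set. As
$k$ is arbitrary, $\widehat u=h(z)$ a.e., and then $\av{zh(z)}<\infty$.
\end{proof}

\begin{lemma}\label{lem:stop}
Let $z^i=\cK p^i$ for $i=1,2$. Fix $t\ge0$ and let
$\tau:=\inf\{s\ge t:z^1_s\le z^2_s\}$. Then
\[
z^1_t-z^2_t\le
\E\Bigl[\int_t^\tau\de^{-\kappa(r-t)}(p^1_r-p^2_r)\dd r\Bigm|\cG_t\Bigr].
\]
\end{lemma}

\begin{proof}
The process $\de^{-\kappa s}z^i_s+\int_0^s\de^{-\kappa r}p^i_r\dd r$ is a
martingale closed by $\int_0^\infty\de^{-\kappa r}p_r^i\dd r$. Apply optional
sampling at $\tau$, and note that $z^1_\tau\le z^2_\tau$ on $\{\tau<\infty\}$ by
right-continuity.
\end{proof}

\section{Existence and uniqueness of equilibria}\label{sec:eq}

We reduce the game to the equation
\begin{equation}\label{eq:FP}
z=\cK p,\qquad p_s=P_s\bigl(\mu_s^{\nu,h(z)}\bigr).
\end{equation}
A \emph{solution with data $(\nu,P)$} is a non-negative, c\`adl\`ag,
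$\bbG$-adapted process $z$ for which
$\E\int_0^\infty\de^{-\kappa s}p_s\dd s<\infty$ and \eqref{eq:FP} holds. The
equation involves $\xi$ only through its law. Solutions for different initial
laws can therefore be compared on the same space.

\begin{proposition}\label{pr:equiv}
The equilibria are exactly the pairs $(h(z),\mu^{\nu,h(z)})$, where $z$ solves
\eqref{eq:FP} and $\av{zh(z)}<\infty$.
\end{proposition}

\begin{proof}
Given an equilibrium, let $z:=\cK(P(\widehat\mu))$. Proposition \ref{pr:opt}
shows that $z$ is well defined, that $\widehat u=h(z)$, and that
$\av{zh(z)}<\infty$. Since $h(z)$ is $\bbG$-progressive, Definition
\ref{def:eq}(ii) says that $\widehat\mu=\mu^{\nu,h(z)}$. So \eqref{eq:FP} holds.
The converse follows from the same two facts.
\end{proof}

\subsection{Comparison and uniqueness}

\begin{theorem}\label{th:comp}
Let $P^1\le P^2$ satisfy Assumption \ref{hp:P}. For $i=1,2$, let $z^i$ solve
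\eqref{eq:FP} with data $(\nu^i,P^i)$, and put $u^i:=h(z^i)$. Set $d:=0$ if
$\nu^1=\nu^2$, and $d:=|\nu^2|_\theta$ otherwise. Then, almost surely,
\[
\Gamma_t:=\int_0^t\de^{\gamma s}(u^1_s-u^2_s)\dd s\le d
\qquad\text{for all }t\ge0 .
\]
In particular, \eqref{eq:FP} has at most one solution for given data.
\end{theorem}

\begin{proof}
Write $\mu^i:=\mu^{\nu^i,u^i}$, $p^i:=P^i(\mu^i)$ and
$\overline\Gamma_t:=\max\{d,\max_{[0,t]}\Gamma\}$. Fix $t$, take $\tau$ as in
Lemma \ref{lem:stop}, and consider the event
\[
A_t:=\{\Gamma_t=\overline\Gamma_t,\ z^1_t>z^2_t\}\in\cG_t .
\]
On $[t,\tau)$ we have $u^1\ge u^2$, so $\Gamma$ is non-decreasing there. Hence,
on $A_t$, we have $\Gamma_r=\overline\Gamma_r$ for all $r\in[t,\tau)$. We apply
Lemma \ref{lem:order} path by path, using (i) with $a=0$ if $\nu^1=\nu^2$ and
(ii) otherwise. It gives $\mu^2_r\preceq\mu^1_r$, and therefore
\[
p^1_r\le P^2_r(\mu^1_r)\le P^2_r(\mu^2_r)=p^2_r,\qquad r\in[t,\tau).
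\]
By Lemma \ref{lem:stop}, $z^1_t\le z^2_t$ a.s.\ on $A_t$. This means that
$\bbP(A_t)=0$.

By Fubini's theorem, almost every path satisfies $\Gamma'_t\le0$ for a.e.\ $t$ in
the set $\{\Gamma=\overline\Gamma\}$. The function $\overline\Gamma$ is locally
Lipschitz. Its derivative equals $\Gamma'$ a.e.\ on that set, and it is locally
constant on the open complement. Hence $\overline\Gamma'\le0$ a.e., and
$\overline\Gamma\equiv d$.

If the two sets of data coincide, exchanging the indices gives $\Gamma\equiv0$.
Then $u^1=u^2$ a.e., so $p^1=p^2$ and $z^1=z^2$.
\end{proof}

\subsection{Bounded prices on a finite time horizon}\label{sec:bounded}
For integers $n\ge1$, we regularize the price rule by setting
\begin{equation}\label{eq:Pn}
P^n_s(\mu):=\ind_{\{s\le n\}}\;n\int_0^{1/n}\min\{P_s(\mu\oplus a),n\}\dd a .
\end{equation}
Each $P^n$ satisfies Assumption \ref{hp:P} and is bounded by $n$. Since
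$a\mapsto P_s(\mu\oplus a)$ is non-increasing, we have $P^n\le P^{n+1}\le P$. By
continuity of $P_s$,
\begin{equation}\label{eq:contconv}
P_s^n(\mu^n)\to P_s(\mu)\qquad\text{whenever }\mu^n\to\mu\text{ in }\cM .
\end{equation}
Finally, shifting the interval of integration in \eqref{eq:Pn} shows that
\begin{equation}\label{eq:lip}
P^n_s(\mu)-P^n_s(\mu\oplus b)\le n^2b,\qquad b\ge0 .
\end{equation}

\begin{proposition}\label{pr:bounded}
Equation \eqref{eq:FP} has a solution with data $(\nu,P^n)$.
\end{proposition}

\begin{proof}
Let $\mathcal Z$ be the set of c\`adl\`ag $\bbG$-adapted processes with values in
$[0,n/\kappa]$. It is complete for the essential supremum norm $\|\cdot\|$ on
$\Omega\times[0,\infty)$. Write $\Pi(z):=P^n(\mu^{\nu,h(z)})$. For $\ell\in[0,1]$
and progressive $g$ with $0\le g\le(1-\ell)n\ind_{[0,n]}$, consider
\begin{equation}\label{eq:homotopy}
z=\cK(\ell\,\Pi(z)+g),\qquad z\in\mathcal Z .
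\end{equation}

\emph{Step 1: estimates.} Take $z^1,z^2\in\mathcal Z$, and put $u^i:=h(z^i)$ and
$b_t:=\de^{|\gamma|n}\int_0^t|u^1_s-u^2_s|\dd s$. Suppose that $t\le r\le n$ and
that $u^1\ge u^2$ on $[t,r)$. Then
\[
\int_{t'}^r\de^{\gamma s}(u^2_s-u^1_s)\dd s\le b_t\de^{\gamma r}
\qquad\text{for all }t'\le r .
\]
Lemma \ref{lem:order}(i) gives
$\mu_r^{\nu,u^2}\preceq\mu_r^{\nu,u^1}\oplus b_t$. By \eqref{eq:lip},
\begin{equation}\label{eq:onesided}
\Pi(z^1)_r-\Pi(z^2)_r\le n^2b_t .
\end{equation}
Take $t=r$ and use symmetry. Since $h$ is Lipschitz on $[0,n/\kappa]$, we find
that $\Pi$ is Lipschitz for $\|\cdot\|$, with some constant $L$.

Now let $z^1,z^2$ solve \eqref{eq:homotopy} with the same $\ell$ and with inputs
$g^1,g^2$. Both vanish after time $n$. Lemma \ref{lem:stop},
\eqref{eq:onesided} and symmetry give
\[
|z^1_t-z^2_t|\le\kappa^{-1}\bigl(n^2b_t+\|g^1-g^2\|\bigr),\qquad t\le n .
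\]
By Gronwall's lemma, $\|z^1-z^2\|\le L'\|g^1-g^2\|$, where $L'$ does not depend
on $\ell$.

\emph{Step 2: continuation.} At $\ell=0$, equation \eqref{eq:homotopy} is
solvable for every input. Suppose this holds at some $\ell$. Let
$\varepsilon\le\min\{1-\ell,1/(2LL')\}$, and let $g$ be an input for the level
$\ell+\varepsilon$. For $\widetilde z\in\mathcal Z$, the process
$g+\varepsilon\Pi(\widetilde z)$ is an input for the level $\ell$. Map
$\widetilde z$ to the corresponding solution. By Step 1 this is a contraction of
$\mathcal Z$, and its fixed point solves \eqref{eq:homotopy} at the level
$\ell+\varepsilon$. After finitely many steps we reach $\ell=1$, where $g=0$.
\end{proof}

\subsection{The general case}
The next estimate is the reason why no growth condition on the price is needed.

\begin{proposition}\label{pr:apriori}
There is a constant $C_0$ with the following property. Let $P'\le P$ be bounded
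and satisfy Assumption \ref{hp:P}. If $z$ solves \eqref{eq:FP} with data
$(\nu,P')$ and has price process $p$, then
\begin{equation}\label{eq:apriori}
\av{zh(z)}+\av{p}\le C_0 .
\end{equation}
\end{proposition}

\begin{proof}
Put $u:=h(z)$, $I:=\av{zu}$ and $p^*_s:=P_s(\nu_*)$, and define
\[
y_s:=\lambda\int_0^s\de^{-\lambda(s-r)}u_r\dd r .
\]
The processes $p,z,u,y$ are bounded, so $I<\infty$. By Lemma \ref{lem:lower}, we
have $p_s\le p^*_s$ whenever $y_s\ge1$.

\emph{Step 1: the initial value.} Choose $\bar z$ with $h(\bar z)\ge2$. Let
$\tau:=\inf\{s\ge0:z_s\le\bar z\}$ and $S:=\lambda^{-1}\log2$. For $S\le r<\tau$
we have $y_r\ge2(1-\de^{-\lambda r})\ge1$. So Lemma \ref{lem:lower} gives
$p_r\le P_r(\underline\nu_S)+p^*_r$ for all $r<\tau$. Applying Lemma
\ref{lem:stop} with $p^2\equiv\kappa\bar z$, we obtain
\[
\E[z_0]\le C_1:=\bar z+\av{P(\underline\nu_S)+p^*}<\infty .
\]

\emph{Step 2: the energy estimate.} Note that
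\[
1=\de^{-\delta s}+\delta\int_0^s\de^{-\delta(s-r)}\dd r,\qquad
y_s=\int_0^s\de^{-\delta(s-r)}(\lambda u_r-\sigma^2y_r)\dd r .
\]
Multiply by $\de^{-\rho s}p_s$, integrate, and condition on $\cG_r$. This gives
\begin{equation}\label{eq:ident}
\av{p}=\E[z_0]+\delta\av{z},\qquad \av{py}=\lambda I-\sigma^2\av{zy}.
\end{equation}
By Jensen's inequality and $c(0)=0$, we have
$c(y_s)\le\lambda\int_0^s\de^{-\lambda(s-r)}c(u_r)\dd r$. Hence
$\av{c(y)}\le\av{c(u)}$. Then \eqref{eq:young} gives
$\av{zy}\le\av{H(z)}+\av{c(u)}=I$, and so $\av{py}\ge\delta I$.

On the other hand, $py\le p+p^*y$. By \eqref{eq:young},
\[
z\le\tfrac12\bigl(H(z)+c(2)\bigr),\qquad
p^*y\le\tfrac\delta2\bigl(H(2p^*/\delta)+c(y)\bigr).
\]
Combining these bounds with \eqref{eq:ident}, we find
\[
\delta I\le C_1+\delta\av{z}+\av{p^*y}
\le C_1+\frac\delta2\Bigl(I+\frac{c(2)}\rho+\av{H(2p^*/\delta)}\Bigr).
\]
This bounds $I$ independently of $P'$. It therefore bounds $\av{z}$ and, by
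\eqref{eq:ident}, also $\av{p}$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $P^n\le P^{n+1}\le P$ be any price rules satisfying Assumption \ref{hp:P} and
\eqref{eq:contconv}. Suppose that $z^n$ solves \eqref{eq:FP} with data
$(\nu,P^n)$ and satisfies \eqref{eq:apriori}. Then $z^n$ converges, locally
uniformly in probability, to a solution $z$ with data $(\nu,P)$ that satisfies
\eqref{eq:apriori}. Moreover, almost surely,
$\mu_s^{\nu,h(z^n)}\to\mu_s^{\nu,h(z)}$ for all $s$.
\end{lemma}

\begin{proof}
Let $u^n:=h(z^n)$, and let $p^n$ be the associated prices. We have
$\av{c(u^n)}\le C_0$, and $c$ is superlinear. So $(u^n)$ is uniformly integrable
for the finite measure $\bbP\otimes\de^{-\rho s}\mathrm ds$ on the progressive
$\sigma$-field. By the Dunford--Pettis theorem, a subsequence converges weakly in
$L^1$ to a progressive $u\ge0$.

By Theorem \ref{th:comp}, $U^n_t:=\int_0^t\de^{\gamma s}u^n_s\dd s$ is
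non-decreasing in $n$. Along the subsequence it converges weakly in $L^1(\bbP)$
to $U_t:=\int_0^t\de^{\gamma s}u_s\dd s$. Hence $U^n_t\uparrow U_t$ a.s. These
functions are non-decreasing in $t$ and $U$ is continuous. So, outside one null
set, the convergence holds for all $t$.

Fix a path outside this null set. On each interval $[0,r]$, the measures
$u^n_s\dd s$ have bounded mass and converge weakly to $u_s\dd s$. Insert these
deterministic plans in \eqref{eq:X}. The integrand $s\mapsto Y_r/Y_s$ is
continuous and its supremum is in $L^\theta$. By dominated convergence,
$\mu_r^{\nu,u^n}\to\mu_r^{\nu,u}$ in $\cM$. Then \eqref{eq:contconv} gives
$p^n_r\to p_r:=P_r(\mu_r^{\nu,u})$.

For $r\le S$, Lemma \ref{lem:lower} provides the integrable bound
$p^n_r\le P_r(\underline\nu_S)$. Fatou's lemma gives $\av{p}\le C_0$, and so
\[
\E\int_S^\infty\de^{-\kappa r}(p^n_r+p_r)\dd r\le2C_0\de^{-\delta S}.
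\]
It follows that $\E\int_0^\infty\de^{-\kappa r}|p^n_r-p_r|\dd r\to0$. By Doob's
maximal inequality, $z^n\to z:=\cK p$ locally uniformly in probability. Thus
$u^n\to h(z)$ in measure and, by uniform integrability, in $L^1$. Therefore
$u=h(z)$, and $z$ solves \eqref{eq:FP}. The bound \eqref{eq:apriori} passes to
the limit by Fatou's lemma.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $T\in(0,+\infty]$, and let Assumptions \ref{hp:xi}--\ref{hp:P} hold. Then the
mean-field game has exactly one equilibrium in the sense of Definition
\ref{def:eq}. It is given by $\widehat u=h(z)$ and
$\widehat\mu=\mu^{\nu,h(z)}$, where $z$ is the unique solution of \eqref{eq:FP}.
\end{theorem}

\begin{proof}
Apply Propositions \ref{pr:bounded} and \ref{pr:apriori} and Lemma
\ref{lem:limit} to the rules \eqref{eq:Pn}. This gives a solution of
\eqref{eq:FP} satisfying \eqref{eq:apriori}. It is unique by Theorem
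\ref{th:comp}, and Proposition \ref{pr:equiv} concludes the proof.
\end{proof}

\begin{corollary}
Let Assumption \ref{hp:P} hold with $T=+\infty$, and let $T_n\uparrow\infty$. Let
$(\widehat u^n,\widehat\mu^n)$ be the equilibrium for the rule $P\ind_{[0,T_n]}$.
Then $\int_0^t\de^{\gamma s}\widehat u^n_s\dd s$ is non-decreasing in $n$.
Moreover, $\widehat u^n\to\widehat u$ locally uniformly in probability, and
$\widehat\mu^n_t\to\widehat\mu_t$ a.s.\ for all $t$.
\end{corollary}

\begin{proof}
The regularizations of $P\ind_{[0,T_n]}$ are bounded and lie below $P$. Hence the
corresponding solutions satisfy \eqref{eq:apriori} with one constant $C_0$. Apply
Theorem \ref{th:comp} and Lemma \ref{lem:limit}.
\end{proof}

\section{Long-run behaviour}\label{sec:long}

\subsection{Convergence}
Our first estimate allows random demand. Its constant does not depend on the
price rule, the cost, the discount rate or the horizon.

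\begin{theorem}\label{th:forget}
Let $(u^i,\mu^i)$, $i=1,2$, be the equilibria for the same price rule and the
initial laws $\nu^i\in\cM$. There is $C=C(\theta,\sigma)$ such that, almost
surely, for all finite $t\le T$,
\[
\cW_\theta(\mu^1_t,\mu^2_t)\le
C\bigl(|\nu^1|_\theta+|\nu^2|_\theta\bigr)(1+t)\,\de^{-\gamma t}.
\]
\end{theorem}

\begin{proof}
Let $R:=|\nu^1|_\theta+|\nu^2|_\theta$ and $\zeta:=u^1-u^2$. By Theorem
\ref{th:comp}, the function $\Gamma_t=\int_0^t\de^{\gamma s}\zeta_s\dd s$ stays
in $[-|\nu^1|_\theta,|\nu^2|_\theta]$. Fix such a path, so that $\zeta$ is now
deterministic. Couple the two laws through \eqref{eq:X}, using one Brownian
motion.

The initial conditions contribute at most
\[
R\|Y_t\|_{L^\theta}=R\,\de^{-(\delta-(\theta-1)\sigma^2/2)t}\le R\,\de^{-\gamma t}.
\]
Let $M_r:=\de^{\delta r}Y_r$, which is a martingale. By time reversal, the
remaining term $\int_0^t(Y_t/Y_s)\zeta_s\dd s$ has the law of
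\[
\int_0^tM_r\de^{-\delta r}\zeta_{t-r}\dd r=A_0+\int_0^tA_r\dd M_r,\qquad
A_r:=\de^{-\delta t}\int_0^{t-r}\de^{(\delta-\gamma)s}\dd\Gamma_s .
\]
The equality is an integration by parts. Since
$\delta-\gamma=(\theta-1)\sigma^2\ge0$, the second mean value theorem gives
$|A_r|\le R\,\de^{-\gamma t}\de^{-(\theta-1)\sigma^2r}$. We also have
\[
\Bigl\|\sup_{[k,k+1]}M\Bigr\|_{L^\theta}
=\de^{(\theta-1)\sigma^2k/2}\Bigl\|\sup_{[0,1]}M\Bigr\|_{L^\theta}.
\]
By the Burkholder--Davis--Gundy inequality, the stochastic integral over each
interval $[k,k+1]\cap[0,t]$ has $L^\theta$ norm at most $CR\de^{-\gamma t}$.
Summing over the integers $k\le t$ completes the proof.
\end{proof}

In the rest of this section, $T=+\infty$ and $P$ is deterministic and independent
of time. The solution of \eqref{eq:FP} is then deterministic. Indeed, we may
solve the equation with trivial $\bbG$ and use uniqueness.

Suppose that $(\theta-1)\sigma^2<2\delta$. By Minkowski's inequality,
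$Z:=\int_0^\infty Y_s\dd s$ is then in $L^\theta$. For $u>0$, let $\pi_u\in\cM$
be the law of $uZ$. Time reversal in \eqref{eq:X} shows that $\pi_u$ is invariant
under the constant investment rate $u$. Suppose also that investment is
profitable, in the sense that
\begin{equation}\label{eq:profit}
P(\pi_u)>\kappa\,c'(0+)\qquad\text{for some }u>0 .
\end{equation}
The map $u\mapsto h(P(\pi_u)/\kappa)$ is continuous, non-increasing and not
identically zero. It therefore has a unique fixed point $\bar u>0$. The constant
$P(\pi_{\bar u})/\kappa$ solves \eqref{eq:FP} with $\nu=\pi_{\bar u}$. We call
$(\bar u,\pi_{\bar u})$ the \emph{stationary equilibrium}.

\begin{corollary}\label{cor:conv}
Assume $(\theta-1)\sigma^2<\delta$ and \eqref{eq:profit}. Then, for every
$\nu\in\cM$, we have
$\cW_\theta(\widehat\mu_t,\pi_{\bar u})=O((1+t)\de^{-\gamma t})$ and
$\widehat u_t\to\bar u$ as $t\to\infty$.
\end{corollary}

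\begin{proof}
Apply Theorem \ref{th:forget} with $\nu^2=\pi_{\bar u}$. By continuity,
$p_t\to P(\pi_{\bar u})$. Hence $z_t\to P(\pi_{\bar u})/\kappa$ and
$h(z_t)\to\bar u$.
\end{proof}

The next corollary applies in particular to $F(q)=q^{-\beta}$, for every
$\beta>0$.

\begin{corollary}
Let $\theta=1$, $c(u)=u^2/2$ and $P(\mu)=F(|\mu|_1)$, where
$F\colon(0,\infty)\to(0,\infty)$ is non-increasing and locally Lipschitz. Let
$y_\infty$ be the root of $\kappa\delta y=F(y)$. Then $q_t:=|\widehat\mu_t|_1$ is
constant if $q_0=y_\infty$, and strictly monotone otherwise. In all cases,
\[
|q_t-y_\infty|\le\de^{-\delta t}|q_0-y_\infty| .
\]
\end{corollary}

\begin{proof}
We have $q'=z-\delta q$ and $z'=\kappa z-F(q)$. Hence
\[
q''=\rho q'+\psi(q),\qquad\psi(y):=\kappa\delta y-F(y),
\]
and $\psi$ is strictly increasing. Since $|\pi_u|_1=u/\delta$, Corollary
\ref{cor:conv} gives $q_t\to y_\infty$ and $q'_t\to0$.

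By the equation, $q-y_\infty$ has no positive local maximum and no negative local
minimum in $(0,\infty)$. So, if it vanishes at some time, it vanishes from then
on. It then vanishes identically, by uniqueness for the ordinary differential
equation. Thus $q_0>y_\infty$ implies $q>y_\infty$ at all times, and
\[
q'_t=-\int_t^\infty\de^{-\rho(r-t)}\psi(q_r)\dd r<0 .
\]
In this case $z\le F(y_\infty)/\kappa=\delta y_\infty$, so that
$q'\le-\delta(q-y_\infty)$. The case $q_0<y_\infty$ is symmetric.
\end{proof}

\subsection{Persistent oscillations}
We now replace the average capacity by a power mean. The result shows that the
condition $(\theta-1)\sigma^2<\delta$ in Corollary \ref{cor:conv} cannot be
weakened to $(\theta-1)\sigma^2<2\delta$.

\begin{theorem}\label{th:osc}
Fix $\rho,\delta>0$ and $\beta>1$, and let $c(u)=u^2/2$. For an integer $n$, take
\[
\theta=n,\qquad\sigma^2=2\delta/n,\qquad P(\mu)=|\mu|_n^{-\beta},
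\]
so that the stationary equilibrium exists. For every sufficiently large $n$,
there is a Lebesgue-null set $N\subset\R^n$ with the following property. If the
vector of the first $n$ moments of $\nu\in\cM$ is not in $N$, then $\widehat u_t$
has no limit in $[0,+\infty]$, and $\widehat\mu_t$ has no limit in $\cM$.
\end{theorem}

The moment vectors of laws in $\cM$ form a convex set that lies in no hyperplane.
This set has non-empty interior, so the exceptional vectors are negligible in it.

\begin{proof}
Here $\widehat u=z$. By It\^o's formula, the moments
$m_k(t):=\int x^k\widehat\mu_t(\mathrm dx)$, with $m_0=1$, satisfy
\begin{equation}\label{eq:ode}
m_k'=kzm_{k-1}-d_km_k\quad(1\le k\le n),\qquad z'=\kappa z-m_n^{-\beta/n},
\end{equation}
where $d_k:=k\delta-k(k-1)\sigma^2/2=\delta k(n+1-k)/n\ge\delta$. The stationary
equilibrium gives the only rest point $(\bar m,\bar u)$ of this system in
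$(0,\infty)^{n+1}$.

\emph{Step 1: the only possible limit.} Suppose $z_t\to\ell\in[0,+\infty]$. By
induction on $k$, we have $m_k(t)\to\ell^kk!/(d_1\cdots d_k)$. Now use
$z_t=\int_t^\infty\de^{-\kappa(r-t)}m_n(r)^{-\beta/n}\dd r$. If $\ell=0$, it
gives $z_t\to\infty$, and if $\ell=\infty$, it gives $z_t\to0$. Both are
impossible, so $(m(t),z_t)\to(\bar m,\bar u)$. If $\widehat\mu_t$ converges in
$\cM$, the same formula shows that $z_t$ converges. It is therefore enough to
study the orbits of \eqref{eq:ode} that tend to the rest point.

\emph{Step 2: two unstable eigenvalues.} In terms of the relative deviations
$\alpha_k=m_k/\bar m_k-1$ and $\zeta=z/\bar u-1$, the linearized system is
\[
\alpha_k'=d_k(\zeta+\alpha_{k-1}-\alpha_k),\qquad\alpha_0=0,\qquad
\zeta'=\kappa(\zeta+\beta\alpha_n/n).
\]
Look for an eigenvector with $\zeta=1$ and a non-real eigenvalue $\Lambda$. The
first $n$ equations give $\alpha_k=(1+\alpha_{k-1})/(1+\Lambda/d_k)$. Using
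$d_j=d_{n+1-j}$, the last equation becomes
\[
\chi_n(\Lambda):=1-\frac\Lambda\kappa
+\frac\beta n\sum_{k=1}^n\prod_{j=1}^k\Bigl(1+\frac\Lambda{d_j}\Bigr)^{-1}=0 .
\]
Put $\Lambda=\delta w/\log n$, with $w$ in a bounded subset of $\mathbb C$, and
define
\[
t_{n,k}:=\frac{\delta}{\log n}\sum_{j=1}^k\frac1{d_j}
=\frac{n}{(n+1)\log n}\sum_{j=1}^k\Bigl(\frac1j+\frac1{n+1-j}\Bigr).
\]
These numbers are uniformly bounded. For each $\varepsilon>0$, they tend to $1$
uniformly over $\varepsilon n\le k\le(1-\varepsilon)n$. Since
$|\Lambda/d_j|\le|w|/\log n$, the $k$-th product equals
$\exp(-wt_{n,k}+O(1/\log n))$, uniformly in $k$. Consequently,
\[
\chi_n(\delta w/\log n)\longrightarrow1+\beta\de^{-w}
\qquad\text{locally uniformly in }w .
\]
The limit vanishes at $w=\log\beta\pm\mathrm i\pi$, and $\log\beta>0$. By
Hurwitz's theorem, for large $n$ the linearization has a pair of non-real
eigenvalues with positive real part.

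\emph{Step 3: conclusion.} Let $\varphi$ be the time-one map of \eqref{eq:ode}.
It is a smooth diffeomorphism between open sets. The centre-stable manifold
theorem \cite[Theorem III.7]{Shub} provides a neighbourhood $V$ of the rest point
and a $C^1$ embedded disc $\Sigma$ with two properties. Every point whose forward
iterates all stay in $V$ lies in $\Sigma$. The dimension of $\Sigma$ is the
number of eigenvalues of $D\varphi$ at the rest point that have modulus at most
$1$.

By Step 2, $\dim\Sigma\le(n+1)-2=n-1$. Every orbit tending to the rest point
starts in $\bigcup_{j\ge0}\varphi^{-j}(\Sigma)$. This is a countable union of
$C^1$ manifolds of dimension at most $n-1$. Its projection $N$ on the coordinates
$(m_1,\dots,m_n)$ is therefore Lebesgue-null.
\end{proof}

\begin{remark}
The factor $\de^{-w}$ in Step 2 represents a delay. A high moment is dominated by
a few large firms, and new investment takes time to reach that part of the
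distribution. The price therefore responds late, and investment overshoots. Let
$C^*$ be the supremum of the constants $C$ for which $(\theta-1)\sigma^2<C\delta$
can replace the corresponding condition for convergence in Corollary
\ref{cor:conv}. Our results give $1\le C^*<2$. We do not determine its exact
value.
\end{remark}

\section{The deterministic model}\label{sec:det}

All the arguments in Sections \ref{sec:model}--\ref{sec:eq}, as well as Theorem
\ref{th:forget} and its corollaries, allow $\sigma=0$. If $\bbG$ is also trivial,
then $\mu_s^{\nu,u}$ is the image of $\nu$ under
$x\mapsto\de^{-\delta s}x+\int_0^s\de^{-\delta(s-r)}u_r\dd r$. By Proposition
\ref{pr:opt}, the optimal control does not depend on the firm's initial capacity.
Theorem \ref{th:main} thus covers the deterministic game of
\cite[Section 5]{CFFG}, for all $\beta>0$ and for every price rule satisfying
Assumption \ref{hp:P}.

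In this case $\gamma=\delta$ for every $\theta$. For a time-independent price
satisfying \eqref{eq:profit}, the infinite-horizon equilibrium therefore always
converges, and its limit is the Dirac mass at $\bar u/\delta$. The oscillations
of Theorem \ref{th:osc} are thus caused by idiosyncratic risk. When the price
depends on the mean alone, that risk has no effect on equilibrium investment.

\end{document}
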